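# Almost Optimal Pivot-and-Station Multi-Agent Path Finding on Bounded-Degree 2-Edge-Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pivot-and-Station Multi-Agent Path Finding (PS-MAPF), tasked agents visit a pivot and the whole fleet then parks at anonymous stations. On 2-edge-connected graphs a solution always exists, but the known algorithms take exponential time, may fail, or serve the tasked agents one at a time. We prove that on $n$-vertex 2-edge-connected graphs of bounded degree, distances and bottlenecks determine the optimal makespan up to a factor $n^{o(1)}$. If agents have routes of length at most $T$ that together visit each vertex at most $T$ times, then all of them can visit their targets within $T\cdot2^{O(\sqrt{\log n})}$ steps. The graph may be fully occupied and may contain arbitrarily long single-lane corridors. On these graphs we obtain complete randomized algorithms, running in expected polynomial time, that approximate station-makespan, pivot-makespan and pivot-flowtime within $2^{O(\sqrt{\log n})}$. Each agent may have its own set of admissible pivots.

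## 1 Introduction and Related Work

Dense storage systems must bring selected loads to workstations through aisles that are filled with other loads. Di Nezza, Patel, Fagnani and Bernardini (2026) model this task as PS-MAPF. They prove that optimizing it is NP-hard and that every instance on a 2-edge-connected graph is solvable, and they single out these graphs as the main practical case. Of their three algorithms, one is complete but sequential, one is optimal but exponential, and one is fast but can fail. Two questions remain. Can a complete polynomial-time algorithm be close to optimal? Are lower bounds based on distances and bottlenecks close to the truth?

For packets with queues, the largest route length (*dilation*) and the largest number of routes through one place (*congestion*) determine the routing time up to a constant (Leighton, Maggs and Rao 1994). Agents have no queues and cannot swap. At full occupancy, advancing one agent moves a whole cycle, which may drag distant agents away from their targets.

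The usual remedy is to simulate swaps. This gives constant-factor approximations on rectangular grids (Demaine et al. 2019) and bounds for polyominoes (Fekete et al. 2024). McManamon and Yu (2026) use it for worst-case bounds on random cubic and 3-connected planar cubic graphs. Long corridors defeat this approach, because a single swap can take $\Omega(n)$ steps (Proposition 4).

PS-MAPF only asks that a pivot be *visited*, as in transient MAPF (Morag et al. 2024). For visits, PIBT guarantees success on bridgeless graphs within the diameter times the number of agents (Okumura et al. 2022). Agarwal (2026) extends reachability to graphs with bridges and enough empty vertices. To our knowledge, no $n^{o(1)}$-approximation was known for PS-MAPF or transient MAPF on all bounded-degree 2-edge-connected graphs.

On those graphs, at any density, we obtain the following.

1. *A congestion and dilation theorem for visits*, with loss $2^{O(\sqrt{\log n})}$ (Theorem 1).
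2. *Complete approximation algorithms* with the same ratio, also for typed pivots and pivot-based objectives (Theorem 2).

Theorem 1 fails if bridges or large degrees are allowed, or if agents must finish on their targets (Proposition 4). Our constants are large, and we make no claim of practical speed.

The proof treats every edge as a conveyor belt whose speed is given by a circulation. Section 3 converts uncrowded rides on such belts into feasible motions. Section 4 finds belt directions that the routes seldom alternate between following and opposing. Section 5 gives agents independent random delays, although they may have nowhere to wait. Section 6 combines the three parts.

## 2 Problem Statement

Let $G=(V,E)$ be a simple 2-edge-connected graph with $n$ vertices and maximum degree at most a fixed $\Delta$. A *junction* is a vertex of degree at least three. Agents start at distinct origins $o(a)$. In each time step, every agent waits or crosses an edge. A motion is *feasible* if no two agents ever share a vertex or cross an edge in opposite directions. The reverse of a feasible motion is feasible.

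**Definition 1.** An instance specifies a set $\mathcal S$ of stations, at least as many as there are agents, and a nonempty set $\mathcal P_a$ of pivots for each *tasked* agent $a$. A *solution* is a feasible motion in which every tasked agent $a$ visits $\mathcal P_a$ and all agents end on stations. Let $t_{\mathcal P}(a)$ be the time of the first such visit, and $t_{\mathcal S}(a)$ the time from which $a$ rests on its station. The *station-makespan*, *pivot-makespan* and *pivot-flowtime* are $\max t_{\mathcal S}(a)$, $\max t_{\mathcal P}(a)$ and $\sum t_{\mathcal P}(a)$.

In the original problem all sets $\mathcal P_a$ are equal. Transient MAPF is the case of singletons $\mathcal P_a$ and $\mathcal S=V$.

**Definition 2.** A *route* is a walk from an agent's origin, and its last vertex is the agent's *target*. A family of routes is *$T$-bounded*, for an integer $T\ge1$, if each has at most $T$ edges and together they visit each vertex at most $T$ times.

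If a feasible motion visits all targets within $t$ steps, its trajectories give $(t+1)$-bounded routes.

**Definition 3.** A *one-way system* is an orientation of $G$ with a positive integer circulation $f$. A *piece* of a walk is a maximal subwalk that runs entirely with or entirely against the orientation. Consecutive pieces meet at a *turn*.

Logarithms are binary and $m=\lceil\sqrt{\log n}\rceil$. **The symbol $\kappa$ denotes a quantity $2^{O(m)}$ that may change between occurrences.** Constants may depend on $\Delta$. We write $\partial X$ for the set of edges with one end in $X$. All constructions take expected polynomial time.

We use the following known facts.

- **(F1)** Every bridgeless multigraph has a nowhere-zero 6-flow, that is, an integer circulation with absolute values in $\{1,\dots,5\}$. It can be found efficiently (Seymour 1981; Younger 1983).
- **(F2)** Every 3-edge-connected multigraph has three spanning trees with no edge common to all three (Jaeger 1979). Matroid union finds them.
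- **(F3)** Let a unit-capacity digraph have vertex weights $\nu$, and let at least $\phi\,\nu(X)\nu(\bar X)$ arcs leave every set $X$. Then $\Omega(\phi/\log n)\,\nu(u)\nu(v)$ units can be sent from $u$ to $v$ for all ordered pairs simultaneously (Leighton and Rao 1999).
- **(F4)** For edge lengths $\ell$ and $r>0$, there is a random vertex partition in which vertices of one part are at distance at most $r$, and each edge $e$ is cut with probability $O(\ell(e)\log n/r)$ (Bartal 1996).
- **(F5)** A bounded-degree tree with vertex weights at most $w$ and total weight at least $w$ splits into vertex-disjoint subtrees of weight between $w$ and $O(w)$. To see this, repeatedly cut off a lowest subtree of weight at least $w$, and merge the remainder with a neighboring part.

## 3 Rotations

We fill all empty vertices with dummy agents. Deleting them at the end preserves feasibility. A *step* rotates a family of vertex-disjoint directed cycles. We regard steps as permutations of $V$, composed from right to left.

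### 3.1 Local Rearrangements

**Lemma 1.** In a multigraph of maximum degree $d$, an integer circulation with absolute values at most $c$ is a sum of at most $cd$ families of vertex-disjoint cycles that follow its directions.

*Proof.* Replace each edge by as many parallel arcs as its value. Add dummy loops to make all in-degrees and out-degrees equal, and apply König's edge-coloring theorem. ∎

By (F1), there are therefore $O(1)$ *covering steps* whose cycles contain all edges of $G$.

The next lemma performs many local exchanges at once. Its first case uses the three-rotation identity of Yu and Rus (2015), and its cycle packing follows Erdős and Pósa (1965).

**Lemma 2.** Let $S$ be a nonempty set of junctions with disjoint closed neighborhoods, and let $u_v$ be a neighbor of each $v\in S$. There are a subset $S'$ of size $\Omega(|S|/\log n)$ and permutations $\tau_v$, $v\in S'$, such that:

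- each $\tau_v$ is the transposition $(u_v\,v)$ or a 3-cycle on $u_v$, $v$ and another neighbor of $v$;
- for every $S''\subseteq S'$, the product $\prod_{v\in S''}\tau_v$ takes at most four steps.

*Proof.* *Disjoint cycles.* Let $E_S$ be the set of edges at $S$, and let $G-S$ have $c$ components. Then $|E_S|\ge\max(3|S|,2c)$. A spanning tree that extends a spanning forest of $G-S$ uses $c+|S|-1$ edges of $E_S$. So it omits a set $F\subseteq E_S$ with $|F|\ge|S|/2+1$.

Split the tree into subtrees that each contain between 3 and $O(1)$ ends of $F$-edges, and contract them. The $F$-edges now form a bounded-degree multigraph on at most $2|F|/3$ vertices. While $5|F|/6$ edges remain, the average degree is at least $5/2$, so there is a cycle of length $O(\log n)$ (Alon, Hoory and Linial 2002). Record such a cycle and delete its vertices. Lifting to $G$ gives $q=\Omega(|S|/\log n)$ disjoint cycles $C_v$, each through its own vertex $v\in S$.

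*A step that meets each cycle once.* Choose an edge $e_v=x_vv$ not on $C_v$, with $x_v=u_v$ if possible. Contract all the cycles. For one spanning tree of the result, take a fundamental cycle through each $e_v$. Their union has minimum degree at least two and cycle rank at most $q$, so $\sum(\deg-2)\le2q$. Hence at least half of the contracted vertices have degree at most six in it. Expand the others back into cycles.

The result is bridgeless and has bounded degree. By (F1) and Lemma 1, one family of disjoint cycles contains $e_v$ for $\Omega(q)$ of the vertices $v$ that remain contracted. Direct these cycles so that at least half of those edges point to $v$, and lift them to a step $A$ of $G$. For each retained $v$, the step enters $C_v$ through $e_v$, follows an arc from $v$ to some vertex $w_v$, and meets $C_v$ nowhere else.

Direct $C_v$ along this arc, and let $p_v$ and $q_v$ be the successor and predecessor of $v$. Given $S''$, let $B$ rotate the cycles $C_v$ with $v\in S''$.

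*Case $w_v\ne v$.* Obtain $A'$ from $A$ by using the other arc of each rotated cycle. Then $AA'^{-1}$ rotates each such cycle with $v$ skipped, and fixes everything else. Hence
$$B^{-1}AA'^{-1}=\prod(v\,q_v),\qquad AA'^{-1}B^{-1}=\prod(v\,p_v),\qquad A'^{-1}B^{-1}A=\prod(x_v\,v).$$
One of $q_v,p_v,x_v$ is $u_v$.

*Case $w_v=v$.* Here $x_v\notin C_v$. A digraph of out-degree at most one is 3-colorable, so we can retain a third of the cycles with no $x_v$ on a retained cycle. Then $A^{-1}BA$ rotates each $C_v$ with $v$ replaced by $x_v$. So $B^{-1}A^{-1}BA$ is the product of the 3-cycles $(q_v\,x_v\,v)$. The direction of $C_v$ is free in this case, so we can arrange $u_v\in\{q_v,x_v\}$.

Retain the vertices served by the most frequent of the four formulas. ∎

**Lemma 3.** Let $X_1,X_2,\dots$ be disjoint connected vertex sets, each with at most $b$ vertices and each containing a junction. Any even permutations of these sets can be performed together in $(b\log n)^{O(1)}$ steps.

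*Proof.* A *twist at $v$* is a 3-cycle on a path $x,v,y$. First consider disjoint twists at junctions. After splitting them into $O(1)$ classes, their centers have disjoint closed neighborhoods. Apply Lemma 2 with $u_v=x$, and then to the resulting set with $u_v=y$. The two permutations at $v$ move at most five points and generate every 3-cycle on those points. So the twist is a word of bounded length in them, and all these words can run in parallel. This handles an $\Omega(1/\log^2n)$ fraction in $O(1)$ steps. Repeat on the rest.

Next, let $z$ have degree two, and let its nearest junction $v$ be at distance $j<b$. Some covering step, or its inverse, runs from $v$ to $z$; call it $A$. A twist at $z$ equals $A^j\tau A^{-j}$ for a twist $\tau$ at $v$. Grouping by $(A,j)$ reduces disjoint twists of this kind to the first kind.

Finally, an even permutation of $X_i$ is a product of at most $b^2$ twists inside $X_i$. Bring the correct agent to a leaf of a spanning tree, delete that leaf, and repeat. Parity makes the last two positions correct. ∎

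### 3.2 Rides

View the edges as unit intervals.

**Definition 4.** A *drive* is a piecewise constant family of real circulations $h_t$ with absolute values at most $\kappa$. A *ride* is a continuous curve from an agent's origin that moves with velocity $h_t(e)$ on its current edge $e$. At a vertex, it may continue on any edge whose velocity points away. The *load* of a family of random rides is the largest expected number of rides traversing one edge at one time.

Rides ignore collisions. Low load lets us repair this.

**Proposition 1.** Let $T\le\kappa n$. Suppose a drive has duration at most $\kappa T$, and some agents have independent random rides of load at most $\kappa$. Then there is a random feasible motion of length at most $\kappa T$ in which each of these agents, with probability at least $1/\kappa$, visits every vertex of its ride.

*Proof.* Rescale time so that speeds are at most one and the duration is an integer. A ball of radius $O(m)$ has at most $\kappa$ edges. Select each agent independently with a probability $p\ge1/\kappa$ such that, at each time, any such ball contains at most $2^{-Cm}$ selected rides in expectation. It then contains $m$ or more with probability at most $2^{-Cm^2}$. For a large constant $C$, a union bound over vertices and integer times shows that no ball ever does, except with probability $p/2$. Assume this event, and otherwise output the empty motion.

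Round $\int_0^th$ to an integer circulation $\Phi_t$, with error less than one on each edge and $\Phi_0=0$. In round $t$, execute $\Phi_t-\Phi_{t-1}$. Its absolute values are at most two, so Lemma 1 needs at most $2\Delta$ steps. Put $c=2\Delta+1$.

Let $x_a(t)$ be the position of the ride of a selected agent $a$. Call $a$ *near* if $x_a(t)$ is within distance $m+c+5$ of a junction. We maintain that after round $t$ the agent is within distance $m+4$ of $x_a(t)$, and within $m+2$ if it is near. Executing the circulation increases this distance by at most $c$.

If $a$ is not near, then since it was last near, or since time zero, neither it nor its ride has reached a junction. Circulations are constant along a path of degree-two vertices. So the two displacements over this period differ by less than two, and the invariant holds.

If $a$ is near, take a connected set $Y$ of $m+2$ vertices within distance $m+2$ of $x_a(t)$. Selected agents in $Y$ have their rides within distance $O(m)$, so $Y$ holds at least two unselected agents. If $a$ is outside $Y$, a 3-cycle with those two moves it inside and affects no other selected agent. This 3-cycle lies in a connected set of $O(m)$ vertices that contains a junction. Color the near agents with $m$ colors so that agents of one color have rides far enough apart for these sets to be disjoint. Correct one color at a time by Lemma 3.

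Initially and after each round, perform and undo every word of length at most $m+5$ in the covering steps and their inverses. This takes $\kappa$ steps and makes every agent visit all vertices within distance $m+5$. Each selected agent therefore visits every vertex of its ride. ∎

## 4 One-Way Routes

Fix $T$-bounded routes that are simple paths. Put $\lambda=C\log^2n$ for a large constant $C$. We will reroute a constant fraction of the agents so that their routes have few pieces in one system.

### 4.1 Regions and Cores

The first lemma is a length-bounded version of the well-linked decomposition of Chekuri, Khanna and Shepherd (2005).

**Lemma 4.** There are vertex-disjoint connected *regions*, each assigned some agents whose routes lie inside it, such that a constant fraction of all agents are assigned in expectation. Each region has numbers $p_a(e)\ge0$ with $\sum_ap_a(e)\le3\lambda T$ and the following property. The origins of any two of its agents $a,a'$ are joined by a random walk in the region, of length at most $2\lambda T$, that uses $e$ at most $p_a(e)+p_{a'}(e)$ times in expectation.

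*Proof.* Consider a connected subgraph containing the routes of $k$ agents. Maximize the total flow when each ordered pair of origins may send at most $1/k$, along paths of at most $\lambda T$ edges, with edge capacities $\lambda T$.

Suppose the value is at least $0.9k$. Declare a region, and assign to it the at least $0.7k$ agents that send $2/3$ or more. Any two of them send at least $1/3$ to common destinations. Sample a destination in proportion to this overlap, and a flow path to it from each origin. We can take $p_a$ to be three times the flow of $a$.

Otherwise, duality gives $y,z\ge0$ with
$$\lambda T\sum_ey_e+\frac1k\sum_{a,b}z_{ab}<0.9k$$
and $y(Q)+z_{ab}\ge1$ for every allowed path $Q$ from $o(a)$ to $o(b)$. At least $1/19$ of the pairs have $z_{ab}\le0.95$. These pairs are at distance at least $0.05$ under the lengths $\ell=y+1/(\lambda T)$.

Apply (F4) with $r=0.04$. Each part holds at most $\sqrt{18/19}\,k$ origins. The expected number of cut routes is $O(\log n)(T\sum y_e+k/\lambda)=O(k\log n/\lambda)$. Discard their agents and recurse on the connected components of the parts. The recursion has depth $O(\log n)$, so at most half of the agents are discarded in this way, in expectation. ∎

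The *terminals* of a region are the origins and targets of its agents, counted with multiplicity.

**Lemma 5.** A region with $k$ agents contains a *core* $H$ with $O(\lambda k)$ edges, which is 2-edge-connected or a single vertex. It also contains disjoint trees of depth $O(\lambda T\log n)$ that cover the terminals and meet $H$ exactly in their roots, called *ports*. If $\nu(v)$ counts the terminals in the tree of $v$, then $\nu(v)=O(\lambda T)$ and
$$\min\{\nu(X),\nu(\bar X)\}\le O(\lambda T)\,|\partial_HX|\qquad\text{for all }X\subseteq V(H).\tag{1}$$

*Proof.* A breadth-first tree from one origin reaches all terminals within depth $O(\lambda T)$. Prune it to them. If $k<T$, take its root as the core. Otherwise, use (F5) to split it into at most $k/T$ rooted *districts*, each with between $2T$ and $cT$ terminals for a constant $c$.

Take a bounded-degree graph on the districts with constant edge expansion, and hence diameter $O(\log n)$. For each of its edges, pick a random terminal in each of the two districts. Join the two district roots using district paths, the routes of the two chosen agents, and the walk of Lemma 4. Shorten this walk to a path, called a *link*.

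Each agent is picked $O(1/T)$ times in expectation. By Chernoff's bound, we may assume that every edge lies on $O(\lambda)$ links. The union $U_0$ of the roots and links has $O(\lambda k)$ edges and diameter $O(\lambda T\log n)$. By expansion, each of its cuts $\partial X$ has a side with $O(\lambda)|\partial X|$ roots.

For a terminal $x$, let $\pi_0(x)$ be the first vertex of $U_0$ on its district path to the root. Split a spanning tree of $U_0$ into parts that each receive between $cT$ and $O(T)$ terminals under $\pi_0$, using one part if $2k<cT$. Any $j$ parts receive terminals from at least $j$ districts. By Hall's theorem, we can choose for each part a terminal $x$ that it receives, all from different districts. Add the district paths from these vertices $\pi_0(x)$ to their roots. The resulting graph $U$ satisfies the same size and diameter bounds.

Let $\pi(x)$ be the first vertex of $U$ on the district path of $x$, and let $\mu(X)$ count the terminals with $\pi(x)\in X$. We can send every $\pi(x)$ to a root inside $U$:

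- If $\pi(x)\neq\pi_0(x)$, it lies on the added path of its own district, and we follow that path.
- Otherwise, we walk inside its part to the added path of that part, and follow it.

Every edge and every root is used $O(T)$ times. So $\mu(X)$ is at most $O(T)$ times the sum of $|\partial_UX|$ and the number of roots in $X$. This proves (1) for $\mu$ and $U$.

Let $H$ be a 2-edge-connected component of $U$ that is a $\mu$-weighted centroid of the tree of bridges. Each component of $U-V(H)$ hangs by one edge and has at most half the weight, so its weight is $O(\lambda T)$. Join each terminal $x$ to $\pi(x)$ by its district path, and continue to $H$ in a breadth-first forest of $U$. Inequality (1) passes to $H$ by placing each hanging component on the side of its port. ∎

### 4.2 Orienting a Spanning Tree

Aamand et al. (2018) find strong orientations in which prescribed trails are one-way. We also need a circulation with small values, and we allow some turns to obtain it.

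**Lemma 6.** Let disjoint cores be given, each with a nowhere-zero 6-flow. Let $G^*$ be obtained by contracting them. Let $\mathcal T$ be a rooted spanning tree of $G^*$ with $N\le3n$ marks on its vertices. There is a one-way system with $f\le\kappa$ that orients each core like its 6-flow, and in which the paths from the marks to the root have at most $\kappa N$ turns in total.

*Proof.* Put $r=2^m$. The *weight* of a tree edge is the number of marks below it. Its *level* is $j$ if its weight lies in $[r^j,r^{j+1})$. Levels range from $0$ to some $J=O(m)$. We build one circulation $g_j$ for each level.

Let $F_j$ consist of the root and the edges of weight at least $r^j$. It has at most $N/r^j$ leaves other than the root. Cutting it at the root and at its branching vertices gives $O(N/r^j)$ paths, called *trunks*. The *anchor* of a vertex is its nearest ancestor in $F_j$, possibly itself.

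A non-tree edge is *local* to a trunk $P$ if both of its ends have anchors in the interior of $P$. The fundamental cycle of any other non-tree edge uses either no edge of $P$ or an interval containing an end of $P$. For each trunk, *choose* at most two non-local edges whose cycles cover every edge of the trunk that such cycles can cover. Together with the cores, the chosen cycles form a bridgeless subgraph of $G$. Let $\varphi_j$ be a nowhere-zero 6-flow on it, extended by zero.

On each trunk, cover the edges with $\varphi_j=0$ by a minimal family of local fundamental cycles. By minimality, each trunk edge lies on at most two of them, and each trunk vertex anchors at most two of their non-tree edge ends. Direct these cycles upward along the trunk, lift them through the cores, and let $\psi_j$ be their sum over all trunks. At most four pass through any vertex of $G^*$, so $|\psi_j|\le4$.

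Then $g_j=5\varphi_j+\psi_j$ is nonzero on $F_j$, and $|g_j|\le29$. With $g_{-1}$ a nowhere-zero 6-flow of $G$ and $g_{J+1}$ the sum of the core flows, put
$$f=\sum_{j=-1}^{J+1}30^{j+1}g_j .$$
On each edge, the highest nonzero term decides the direction. So $f$ gives a one-way system with values at most $\kappa$ and the required core orientations.

It remains to count turns. Measure all tree values upward. A path to the root changes level at most $J$ times. Suppose it turns between consecutive edges $e,e'$ of the same level $i$. Then for some $j$ with $i\le j\le J$, the signs of $g_j(e)$ and $g_j(e')$ differ, counting zero as a sign. There are three possibilities.

- The common vertex is a branching vertex of $F_j$.
- The value of $\varphi_j$ changes.
- We have $j>i$ and the value of $\psi_j$ changes.

The last happens at most twice per path and per $j$, since at most two local cycles descend from the path's anchor.

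Let $\mathcal T_j$ be the union of $F_j$ and the root paths of the ends of the chosen edges. Along a path, $\varphi_j$ changes only where the path enters $\mathcal T_j$, at an end of a chosen edge, or at a branching vertex of $\mathcal T_j$. There are $O(N/r^j)$ vertices of the last two kinds, and they include the branching vertices of $F_j$. Each is counted for fewer than $r^{j+1}$ paths, because the edge above it has level at most $j$. So each $j$ contributes $O(Nr)$ turns. ∎

**Proposition 2.** Given $T$-bounded routes for $k$ agents, one can compute a one-way system with $f\le\kappa$ and new routes for $\Omega(k)$ of the agents in expectation. The new routes have the same targets, are $(T\log^{O(1)}n)$-bounded, and have at most $\kappa$ pieces each.

*Proof.* Apply Lemmas 4 and 5, and orient each core by a nowhere-zero 6-flow. At least a sixth of the edges of any cut point in each direction. In a region with $k'$ agents, (1) and (F3) therefore route the demands $\nu(u)\nu(v)/(2k')$ along directed paths with edge congestion $O(\lambda T\log n)$.

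As in Valiant (1982), each agent independently picks an intermediate port $w$, here with probability $\nu(w)/(2k')$. It follows its tree to the core, a random flow path to $w$, a random flow path to the port of its target, and the tree to its target. By Chernoff's bound, we may assume congestion $O(\lambda T\log n)$. The core has $O(\lambda k')$ edges, so three quarters of these routes have length $O(\lambda^2T\log n)$.

Extend the trees of all regions to a spanning tree of $G^*$. Mark the origin, target and core of each agent, and apply Lemma 6. The core part of a route is one piece. Each tree part lies in the union of two marked root paths, so the routes have at most $\kappa$ pieces on average. Markov's inequality finishes the proof. ∎

## 5 Scheduling

Fix a one-way system with $f\le K$, where $2\le K\le\kappa$. Fix $T$-bounded routes with at most $R\le\kappa$ pieces each, where $T\le\kappa n$. Lemma 8 will supply numbers $M=K^{O(1)}$ and $\delta=K^{-O(1)}$ that depend only on $K$ and $\Delta$. For a large constant $C$, put
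$$\rho=2R+10,\qquad L=C\rho T\log n/\delta\le\kappa T .$$

### 5.1 Convoys

The *ring* is a closed directed walk that traverses each edge $e$ exactly $f(e)$ times. Cut it into *blocks* of $T$ edges, the last possibly shorter. The first position of a block is its *gate*. Assign each agent to a block in which its origin starts an edge.

The ring has at least $n\ge T/\kappa$ edges. Hence:

**(∗)** The stretches of ring within $\kappa T$ edges of the gates together traverse each edge at most $\kappa$ times.

Fix a circulation $h$ with $\frac12\le h\le K+\frac12$. While the drive is $h$ or $-h$, let a *clock* run forward or backward at unit rate. A *line* is a two-way infinite directed walk with a marked position. Its coordinate is the signed travel time from the mark at speeds $h$. An agent riding on a line is at coordinate $x+s$ when the clock shows $s$, and we call $x$ its *offset*.

The *ring line* of a gate is the ring marked at that gate. Initially, the agents of a block are on the ring line of its gate. Their offsets lie in $[0,2T]$ and are at least $1/(K+1)$ apart.

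A *convoy* is a possibly random set of agents on one ring line, with offsets of absolute value at most $\kappa T$. It has *density* $\alpha$ if every unit interval contains at most $\alpha$ of its offsets in expectation.

**Lemma 7.** Let convoy $i$ have density $\alpha_i$ and a walk $W_i$ from its gate, with at most $\kappa T$ edges and $\kappa$ pieces. Suppose that, for every vertex $v$,
$$\sum_i\alpha_i\cdot(\text{number of visits of }W_i\text{ to }v)\le\kappa .$$
Then a drive of duration $\kappa T$ carries every agent through all vertices of its convoy's walk, with load at most $\kappa$. Agents make their random choices independently. If $W_i$ ends at a gate, its agents end on that ring line, with offsets decreased by the signed travel time of $W_i$.

*Proof.* Pad the walks with empty pieces so that all have equally many. Let $v_{i1},v_{i2},\dots$ be the successive endpoints of the pieces of $W_i$.

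Fix $j$, and send $\alpha_i$ units back along $W_i$ from $v_{ij}$ to its gate, for all $i$. This is a single-commodity flow with absolute values at most $\kappa$. Adding $\kappa f$ makes it nonnegative. A path decomposition now gives, for each $i$, a random *directed* path from $v_{ij}$ to some gate. With weights $\alpha_i$, these paths use each edge and end at each gate at most $\kappa$ times in expectation. Continue them along the ring to obtain *forward tails*. Starting with the opposite flow gives *backward tails* that lead into $v_{ij}$.

The $j$-th line of an agent consists of the $j$-th piece, read in the direction of the system, extended by independently sampled backward and forward tails. Its initial line is its ring line. Its final line is the destination ring line, or else a pair of tails at the end of the walk.

Let $\Theta\le\kappa T$ exceed every absolute offset plus the total travel time of every walk. Run the clock in sweeps $0\to\Theta\to-\Theta\to0$. During sweep $j$, each agent reaches $v_{ij}$ on its current line and changes to its next line there. It thus traverses all pieces in order, and the claim about offsets follows.

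An agent stays within travel time $2\Theta$ of its piece. By (∗), the relevant parts of the $j$-th lines traverse each edge at most $\kappa$ times in $\alpha_i$-weighted expectation. At a given time, one traversal corresponds to an interval of original offsets of length at most two. The tails are independent of the offsets, so the load is at most $\kappa$. ∎

If every agent's offset were spread over a range of length $T$, Lemma 7 would apply directly to the routes. We create this spread by sending agents along one of two tracks that respond differently to a small change of speeds.

### 5.2 Clusters and Forks

The *track* of a gate is the stretch of ring that starts there and takes time $L$ at speeds $f$. It has at most $KL+1$ edges. Color the gates with $\chi=O(KL/T)$ colors so that tracks of equal color share no edge traversal of the ring.

The *cost* of a walk is its number of pieces plus its length divided by $T$. Least costs define a metric $d$. Call a gate *crowded* if at least $M\chi$ gates lie within $d$-distance $\rho$ of it, and *lonely* otherwise.

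We group the crowded gates into clusters. Form a digraph with nodes $v,v^+,v^-$ for $v\in V$. For each edge directed from $u$ to $v$, add arcs $u^+\to v^+$ and $v^-\to u^-$ of length $1/T$. Add arcs $v\to v^\pm$ of length one and $v^\pm\to v$ of length zero. This digraph realizes $d$.

Choose a maximal set of crowded gates at pairwise distances greater than $2\rho$. Take a shortest-path forest toward them from all gates within distance $2\rho$. It contains every crowded gate, and each tree contains at least $M\chi$ gates. Split the trees by (F5) into *clusters* of between $M\chi$ and $O(M\chi)$ gates.

Two gates of a cluster are joined through its top node by a walk of cost at most $4\rho$. Each vertex of $G$ is used by at most three clusters. Each cluster contains $M$ gates of one color, so we can *keep* clusters that share this color and hold at least $1/\chi$ of the agents with crowded gates.

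For a circulation $g$ with values in $\{0,\pm1\}$ and $|\varepsilon|\le\frac12$, put $h=f+\varepsilon g$. Let $u_z(y)$ be the value of $g/h$ at coordinate $y$ on the ring line of $z$, so that $|u_z|\le2$. Define
$$I_z(\varepsilon,\Lambda)=\int_0^\Lambda u_z(y)\,dy .$$

**Lemma 8.** One can choose two gates $A,B$ in each kept cluster, and one random triple $(g,\varepsilon,\Lambda)$ with $0\le\Lambda\le2L$, such that each kept cluster satisfies
$$|I_A(\varepsilon,\Lambda)-I_B(\varepsilon,\Lambda)|\ge\delta L\tag{2}$$
with probability at least $\delta$.

*Proof.* We use only tracks of the kept color. Let $t_z(e)$ be the time that track $z$ spends on $e$ at speeds $f$. At most $K$ tracks use $e$, and $\sum_zt_z(e)\le1$.

*Series classes.* Two edges are in the same *class* if they lie on the same cycles, or equivalently are equal or form a cut. Removing a class $\sigma$ with at least two edges leaves bridgeless components arranged in a cycle. Every other class lies inside one of these components. A ball of radius $r$ thus contains at most $2r+1$ edges of $\sigma$. The tracks of one cluster lie in a ball of radius $3KL$, so together they spend at most $7KL$ time in any class.

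Fix a root vertex. A track *enters* $\sigma$ if it uses one of the at most two edges of $\sigma$ that touch the root's component of $G-\sigma$. At most $2K$ tracks enter a given class.

A track uses at most one class without entering it, called its *home*. Indeed, with two such classes $\sigma,\sigma'$, it would avoid the root's component of both $G-\sigma$ and $G-\sigma'$. Follow a path from the root until it first touches one of the two classes, say $\sigma$. Then all of $\sigma$ lies in the root's component of $G-\sigma'$, a contradiction.

*Two dissimilar tracks.* Let $A$ be any of the $M$ tracks of a cluster. Sum $\sum_\sigma\min\{t_A(\sigma),t_B(\sigma)\}$ over the other $M-1$ tracks $B$. Classes entered by $B$ contribute at most $2KL$ in total. If $n_\sigma$ of these tracks have home $\sigma$, then homes contribute at most
$$\sum_\sigma\min\{n_\sigma t_A(\sigma),7KL\}\le\sum_\sigma\sqrt{7KL\,n_\sigma t_A(\sigma)}\le L\sqrt{7KM}.$$
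Take $M$ to be a large constant times $K^5$. Then some $B$ satisfies $\sum_\sigma\min\{t_A(\sigma),t_B(\sigma)\}\le L/(4K^2)$. Put
$$c_e=\frac2{4f(e)^2-1}\in\Big[\frac1{2K^2},1\Big],\qquad w(\sigma)=\sum_{e\in\sigma}c_e\,(t_A(e)-t_B(e)).$$
The positive values of $w$ sum to at least $L/(4K^2)$. So there is a *bundle* of classes with positive $w$ and total at least $L/(8K^2)$, which is either the home of $A$ alone or a set of classes entered by $A$. Over all clusters, each class belongs to at most $2K+1\le3K$ distinct bundles.

*A biased even subgraph.* Contracting all but one edge of each class contracts a forest and leaves a 3-edge-connected multigraph. By (F2), $G$ has three spanning trees such that every class has a non-tree edge for at least one of them. Pick one at random. With probability at least $1/3$, the classes with a non-tree edge carry at least $L/(24K^2)$ of a given cluster's bundle. Condition on this event.

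Activate each distinct bundle independently with probability $1/2$. For a non-tree edge $x$, let $N_x$ count the active bundles containing its class. Put $\beta=1/(1000K^4)$, and select the fundamental cycle $C_x$ independently with probability $(1-\beta N_x)/2$. Let $Z$ be the symmetric difference of the selected cycles. Given the active bundles,
$$\Pr[e\in Z]=\frac12\Big(1-\prod_{x:\,e\in C_x}\beta N_x\Big).$$
The product has the single factor $\beta N_x$ exactly when $e$ is in the class of $x$. For all other edges it is at most $(3K\beta)^2$.

Let $Y=\sum_{e\in Z}c_e(t_A(e)-t_B(e))$. Activating the cluster's own bundle changes the conditional mean of $Y$ by at least
$$\frac{\beta L}{48K^2}-9K^2\beta^2L\ge\frac{\beta L}{96K^2}$$
in absolute value. So $\mathbb E|Y|\ge K^{-O(1)}L$. Since $|Y|\le2L$, we have $|Y|\ge K^{-O(1)}L$ with probability at least $K^{-O(1)}$.

*From $Y$ to (2).* Let $g$ be an Eulerian orientation of $Z$. At speeds $f+\varepsilon g$, track $z$ takes time
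$$\tau_z(\varepsilon)=\sum_et_z(e)\frac{f(e)}{f(e)+\varepsilon g(e)}\le2L .$$
Put $D=\tau_A-\tau_B$. Direct computation gives
$$D(0)=0,\qquad D(\tfrac12)+D(-\tfrac12)=Y,\qquad \tau_z'(\varepsilon)=-I_z(\varepsilon,\tau_z(\varepsilon)).$$
Let $\gamma$ be the maximum of $|I_A-I_B|$ on $[-\frac12,\frac12]\times[0,2L]$. Since $I_z$ is 2-Lipschitz in $\Lambda$, we get $|D'|\le\gamma+2|D|$. Grönwall's inequality gives $|D(\pm\frac12)|\le\gamma$, so $\gamma\ge|Y|/2$.

Changing $\varepsilon$ by $\xi$ changes every speed by a factor $1+O(\xi)$. Hence $I_z$ is also $O(L)$-Lipschitz in $\varepsilon$. It follows that $|I_A-I_B|\ge|Y|/4$ on an $\Omega(Y^2/L^2)$ fraction of the rectangle. Pick $(\varepsilon,\Lambda)$ uniformly from a sufficiently fine grid. ∎

### 5.3 Random Delays

Fix the triple from Lemma 8 and use the speeds $h=f+\varepsilon g$. Retain only the agents of kept clusters that satisfy (2).

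**Lemma 9.** There is a drive of duration $\kappa T$, with independent rides of load at most $\kappa$, after which every retained agent is back on the ring line of its own gate. Its offset is $O(T)$ in absolute value and lies in any given unit interval with probability at most $\kappa/T$.

*Proof.* Put $\zeta=1/\lceil\log n\rceil$ and $J=\lceil\log T\rceil$. For $j=1,\dots,J$, put $\eta_j=(T/L)(2+2\zeta)^{-j}$ and run the following round.

1. Each agent tosses a fair coin to choose $z\in\{A,B\}$ in its cluster. It travels to $z$ by Lemma 7.
2. All agents stay on their ring lines while the drive is $h+\eta_jg$ for time $\Lambda$, and then $-h$ for time $\Lambda$.
3. Each agent returns to its own gate along the reversed walk, again by Lemma 7.

Parts 1 and 3 change the offset by opposite amounts. In the first half of part 2, the coordinate obeys $y'=1+\eta_ju_z(y)$. So the round changes the offset by at most $4\eta_jL$. As $\sum\eta_j\le T/L$, offsets remain $O(T)$ at the agent's own gate and $O(\rho T)$ at $z$.

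More precisely, if the offset at $z$ is $x$, the change is
$$\eta_j\int_x^{y(\Lambda)}\frac{u_z(y)}{1+\eta_ju_z(y)}\,dy=\eta_j\big(I_z(\varepsilon,\Lambda)+O(\rho T)\big),\tag{3}$$
because $y(\Lambda)=x+\Lambda+O(\eta_jL)$ and $\eta_jL\le T$. The implied constant does not depend on $C$.

*Load.* At any time during part 2, the map from initial to current coordinate is increasing, with slope at least $(1-2\eta_j)/(1+2\eta_j)$. The product of these bounds over all rounds is $\Omega(1)$. For each fixed coin sequence, the agents of one block therefore stay $\Omega(1/K)$ apart. Averaging over sequences shows that the agents with a given block and current coin form a convoy of density $O(K)$. Each vertex is used by at most three clusters, each with at most $\kappa$ such convoys. So Lemma 7 applies in parts 1 and 3, and (∗) bounds the load in part 2.

*Spread.* Consider two coin sequences of one agent that first differ in round $j$. We have $\sum_{i>j}\eta_i\le\eta_j/(1+2\zeta)$. By (2) and (3), the final offsets differ by at least
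$$\eta_j\Big(\frac{2\zeta}{1+2\zeta}\,\delta L-O(\rho T)\Big)\ge\frac{\eta_j\zeta\delta L}{3},$$
using the definition of $L$. Since $(1+\zeta)^J=O(1)$, we have $\eta_JL=\Omega(1)$. Thus the $2^J\ge T$ equally likely final offsets are at least $1/\kappa$ apart. ∎

**Proposition 3.** Given the system and routes of this section for $k$ agents, one can compute a random drive of duration at most $\kappa T$ and a random set of agents of expected size at least $k/\kappa$. Given these choices, the agents of the set have independent random rides through their targets, with load at most $\kappa$.

*Proof.* Suppose at least half of the agents have crowded gates. Lemma 8 retains at least $k/\kappa$ of them in expectation. After Lemma 9, treat each as its own convoy, of density $\kappa/T$. Its walk follows its block to its origin and then follows its route. These walks visit any vertex at most $T+K\Delta T$ times, so Lemma 7 applies.

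Otherwise, retain the agents with lonely gates and take $h=f$. Let $z$ be a lonely gate. A route has cost at most $R+1$, and a block has cost at most two. So every block that meets the route of an agent of $z$ has its gate within distance $R+5=\rho/2$ of $z$. There are fewer than $M\chi$ such blocks. They include the block of $z$, and their union is connected.

For each of these blocks, choose a walk from $z$ that ends by traversing it, stays in these blocks, and uses each of them $O(1)$ times. It has at most $\kappa$ pieces and $\kappa T$ edges. Group the agents of $z$ by a block containing their target. This gives fewer than $M\chi$ convoys, each of density $O(K)$.

Fewer than $M\chi$ lonely gates lie within $\rho/2$ of any one gate, since they are pairwise within $\rho$. Each vertex occurs at most $K\Delta$ times on the ring. The hypothesis of Lemma 7 therefore holds again. ∎

## 6 Algorithm and Guarantees

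**Theorem 1.** Fix $\Delta$. Let $G$ be a 2-edge-connected graph with $n$ vertices and maximum degree at most $\Delta$, holding any number of agents. Suppose some of them have $T$-bounded routes. Then a feasible motion of length $T\cdot2^{O(\sqrt{\log n})}$ makes each of these agents visit its target and returns all agents to their origins. It can be computed in expected polynomial time.

*Proof.* Shorten the routes to simple paths, after which we may assume $T\le n$. Apply Propositions 2, 3 and 1 in turn. The resulting motion has length at most $\kappa T$ and serves at least a $1/\kappa$ fraction of the agents in expectation. Append its reverse, and repeat for the agents not yet served. After $\kappa\log n$ repetitions, all are served with probability at least $1/2$. If some are not, discard the motion and start again. ∎

**Theorem 2.** Fix $\Delta$. On 2-edge-connected graphs of maximum degree at most $\Delta$, each of station-makespan, pivot-makespan and pivot-flowtime has a $2^{O(\sqrt{\log n})}$-approximation algorithm. The algorithms return a solution for every instance of Definition 1 and run in expected polynomial time.

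*Proof.* Instances with optimum zero are recognized directly. For either makespan, let $T^*\ge1$ be the optimum.

Find the least $T\ge1$ for which every tasked agent $a$ can send one unit of flow to $\mathcal P_a$, on paths of at most $T$ edges, with at most $T+1$ units through each vertex. This is a linear program of polynomial size. An optimal solution visits all required pivots by time $T^*$, so $T\le T^*$. Independent randomized rounding (Raghavan and Thompson 1987) gives $O(T\log n)$-bounded routes.

Apply Theorem 1. Then append a makespan-optimal anonymous motion from the origins to the stations, computed by maximum flow (Yu and LaValle 2013). Its length is at most the optimal station-makespan, and it does not increase any $t_{\mathcal P}(a)$. Both makespan claims follow.

For pivot-flowtime, ignore agents that start on an admissible pivot. For $0\le i\le\lceil\log n\rceil$, let agent $a$ send $x_{ai}$ units to $\mathcal P_a$ on paths of at most $2^i$ edges, with $\sum_ix_{ai}=1$. Allow at most $2^i+1$ units of scale $i$ through each vertex. Minimize $\sum_ac_a$, where $c_a=\sum_i2^ix_{ai}$. Assigning each agent of an optimal solution the scale $\lceil\log\min\{t_{\mathcal P}(a),n\}\rceil$ shows that the minimum is at most twice the optimum.

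If $2^j\le2c_a<2^{j+1}$, at least half of the flow of $a$ has scale at most $j$. Normalizing these flows and rounding gives $O(2^j\log n)$-bounded routes for all such agents. Serve the groups in increasing order of $j$ by Theorem 1. Agent $a$ visits a pivot by time $\kappa c_a$. Finish with the anonymous motion. ∎

**Proposition 4.** Theorem 1 fails, already for $T\le2$, in each of the following cases:

1. bridges are allowed;
2. the degree is unbounded;
3. agents must finish on their targets.

*Proof.* For the first case, use the path obstruction of Di Nezza et al. (2026). Place agents on the first two vertices of a three-vertex path, and give both the last vertex as target. The farther agent never reaches it.

For the second, join vertices $x,y$ by $k\ge2$ disjoint paths $x,u_i,v_i,y$, and occupy every vertex. Give the agent on $u_i$ the target $v_i$. Every cycle contains $x$ and $y$, so a step moves agents on only two paths. At least $k/2=\Omega(n)$ steps are needed.

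For the third, join two vertices by three disjoint paths of equal length. Ask two adjacent agents in the middle of one path to exchange positions. Their order cannot change until one of them reaches a junction, which takes $\Omega(n)$ steps. ∎

## 7 Conclusion and Future Work

On 2-edge-connected graphs of bounded degree, congestion and dilation determine the time needed to visit pivots up to a factor $2^{O(\sqrt{\log n})}$. Full occupancy, long corridors and pivot types cost no more than this factor, and plans that achieve it can be found in expected polynomial time.

We do not know whether a polylogarithmic or constant factor is possible. The main obstacle in our proof is the growth of the circulation in Lemma 6. Graphs with bridges or large degrees need stronger lower bounds, as Proposition 4 shows. Our method gives no guarantee for station-flowtime.

## References

- Aamand, A.; Hjuler, N.; Holm, J.; Rotenberg, E. 2018. One-way trail orientations. *ICALP*.
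- Agarwal, M. 2026. Lifelong reachability in multi-agent path finding for all maps through empty vertex routing. arXiv:2612.44327.
- Alon, N.; Hoory, S.; Linial, N. 2002. The Moore bound for irregular graphs. *Graphs and Combinatorics* 18.
- Bartal, Y. 1996. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Chekuri, C.; Khanna, S.; Shepherd, F. B. 2005. Multicommodity flow, well-linked terminals, and routing problems. *STOC*.
- Demaine, E. D.; Fekete, S. P.; Keldenich, P.; Meijer, H.; Scheffer, C. 2019. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. *SIAM J. Computing* 48.
- Di Nezza, A.; Patel, M.; Fagnani, F.; Bernardini, S. 2026. Pivot-and-station multi-agent path finding: Solvability, complexity, and algorithms. arXiv:2608.24585.
- Erdős, P.; Pósa, L. 1965. On independent circuits contained in a graph. *Canadian J. Mathematics* 17.
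- Fekete, S. P.; Kosfeld, R.; Kramer, P.; Neutzner, J.; Rieck, C.; Scheffer, C. 2024. Coordinated motion planning: Multi-agent path finding in a densely packed, bounded domain. arXiv:2409.06486.
- Jaeger, F. 1979. Flows and generalized coloring theorems in graphs. *J. Combinatorial Theory B* 26.
- Leighton, T.; Maggs, B.; Rao, S. 1994. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14.
- Leighton, T.; Rao, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46.
- McManamon, L.; Yu, J. 2026. Makespan bounds for synchronous pebble motion on graphs. arXiv:2611.05839.
- Morag, J.; et al. 2024. Transient multi-agent path finding for lifelong navigation in dense environments. arXiv:2412.04256.
- Okumura, K.; Machida, M.; Défago, X.; Tamura, Y. 2022. Priority inheritance with backtracking for iterative multi-agent path finding. *Artificial Intelligence* 310.
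- Raghavan, P.; Thompson, C. D. 1987. Randomized rounding. *Combinatorica* 7.
- Seymour, P. D. 1981. Nowhere-zero 6-flows. *J. Combinatorial Theory B* 30.
- Valiant, L. G. 1982. A scheme for fast parallel communication. *SIAM J. Computing* 11.
- Younger, D. H. 1983. Integer flows. *J. Graph Theory* 7.
- Yu, J.; LaValle, S. M. 2013. Multi-agent path planning and network flow. *Algorithmic Foundations of Robotics X*.
- Yu, J.; Rus, D. 2015. Pebble motion on graphs with rotations: Efficient feasibility tests and planning algorithms. *Algorithmic Foundations of Robotics XI*.
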